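# SCREENING WITHOUT SPARSITY IN RIDGE-LOGISTIC REGRESSION: ITERATED-LOGARITHM SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional greedy screening can locate the support of an exactly sparse ridge-logistic target from $O(\log p)$ observations. We study whether its large coefficients can still be found when the target is dense. The design has bounded fourth moments in all directions and sub-Gaussian tails in sparse directions. Write $\log^{(h)}$ for the $h$-fold iterated logarithm. For every fixed $h$ and a sufficiently small constant signal threshold, order $p/\log^{(h)}p$ observations are needed to improve appreciably on a random list. This holds even if one coefficient is large and all others are $O(p^{-1/2})$. Conversely, a one-pass method with complex-valued residuals estimates the $(h+1)$th population gradient iterate in maximum norm from $O(p/\log^{(h)}p)$ observations. At small fixed accuracy, this order is optimal for every ridge parameter. For screening, the bounds match on an interval of signal thresholds when the ridge parameter and the permitted tail constant are large enough. In particular, the target can be estimated consistently in maximum norm from $o(p)$ observations, but not from $O(p/\log^{(h)}p)$ observations for any fixed $h$.

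## 1 INTRODUCTION

Screening reduces a large collection of covariates to a list on which exact subset selection is affordable. Its guarantees usually assume that most population coefficients vanish. This assumption is delicate for a ridge-regularized target, because shrinkage spreads weight across dependent covariates.

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(x,y)\in\mathbb R^p\times\{0,1\}$. For a fixed $\lambda>0$, we study

$$
\theta^\star=\arg\min_{\theta\in\mathbb R^p}f(\theta),\qquad f(\theta)=\mathbb E\log\big(1+e^{(1-2y)x^\top\theta}\big)+\frac\lambda2\|\theta\|_2^2. \tag{1}
$$

Anonymous (2026, Theorem 2) proves that a conditional greedy path contains the support of $\theta^\star$ after a controlled number of irrelevant selections. With fixed signal constants, a score margin, and a bounded competition set, $O(\log p)$ observations suffice. That paper notes that sparsity of $\theta^\star$ can fail for correlated designs. We ask how far the guarantee can be extended, by any method, if the goal is only to retain coefficients above a fixed threshold.

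The full empirical ridge fit achieves this with $O(p)$ observations, by strong convexity. We show that a vanishing fraction of that sample is enough, but that the saving is only an iterated logarithm. The first population gradient step can be estimated from $O(\log p)$ observations. The second requires order $p/\log p$, the third requires order $p/\log\log p$, and so on.

### 1.1 Related work

**Screening and dense regression.** Marginal screening requires detectable marginal signals (Fan & Lv, 2008; Fan & Song, 2010). Greedy analyses use a sparse, approximately optimal vector (Zhang, 2011; Anonymous, 2026). For dense linear models, Bradic et al. (2022) relate the testability of a coefficient to sparsity of the precision matrix, and Xiong et al. (2026) screen under local conditional sparsity. Lu (2026) studies linear functionals without either kind of sparsity when $p/n$ has a finite limit. Here the loss is logistic and $p/n\to\infty$.

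**Estimation from sublinear samples.** The closest work is Kong & Valiant (2018). They estimate explained variance in linear models, and optimal classification error in Gaussian logistic models, to fixed accuracy from $p^{1-a}$ observations, where $a>0$ depends on the accuracy. They also prove lower bounds of this form and ask about more general losses. For the coefficients in (1) under moment assumptions, we show that such polynomial savings are unavailable. Savings of one logarithm are familiar from entropy estimation (Valiant & Valiant, 2011; Wu & Yang, 2016). We know of no earlier $o(p)$ guarantee for (1) under moment assumptions alone, and no earlier iterated-logarithm lower bound for it.

**Techniques.** Moment matching and trigonometric bias correction appear in Lepski et al. (1999). Bun & Steinke (2015) study how heavy tails obstruct polynomial approximation, and Diakonikolas et al. (2017) hide moment-matched laws along a random direction. We arrange such directions in a chain, as in first-order oracle lower bounds (Nesterov, 2004). The analysis uses truncated second moments (see Banks et al., 2018) and approximate max-information (Dwork et al., 2015). Removing Gaussian error by adding imaginary noise is an idea from measurement-error correction (Stefanski, 1989; Novick & Stefanski, 2002). Our method generates the required imaginary noise without knowing the error covariance. Its analysis resembles state evolution (Bayati & Montanari, 2011) and uses Lindeberg replacement (see Chatterjee, 2006).

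### 1.2 Contributions and scope

We construct designs in which each hidden layer adds one logarithm to the lower bound, and we give an $O(np)$-time estimator with the corresponding upper bound. The lower bound applies to all procedures, regardless of running time. All results are asymptotic in $p$ with the other parameters fixed, and we make no claim about practical sample sizes. As in Anonymous (2026), labels need not follow a logistic model. Our lower bound does not cover designs that are uniformly sub-Gaussian in every direction.

**Notation.** Let $\sigma(u)=(1+e^{-u})^{-1}$ and $\bar\sigma=\sigma-1/2$. Unmarked norms are Euclidean or operator norms, $I(\cdot\,;\cdot)$ is mutual information, and $\mathrm i^2=-1$. Logarithms are natural, with $\log^{(1)}=\log$ and $\log^{(h+1)}=\log\circ\log^{(h)}$. Constants $c,C$ may change between displays and never depend on $n$ or $p$.

## 2 SCREENING A DENSE TARGET

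### 2.1 Population target and assumptions

Fix positive constants $\lambda,B_\theta,C_\Sigma,K$. Let $\mathcal P_p$ contain the laws satisfying the following conditions.

**(A1) Target size.** $\|\theta^\star\|\le B_\theta$.

**(A2) Directional moments.** Every unit vector $v$ satisfies $\mathbb E(v^\top x)^2\le C_\Sigma$ and $\mathbb E(v^\top x)^4\le K^4$.

**(A3) Sparse directional regularity.** Every unit vector $v$ with at most $p/\log^3p$ nonzero entries satisfies $\|v^\top x\|_{\psi_2}\le K$.

These conditions imply (D2) of Anonymous (2026) up to sparsity $p/\log^3p$. For a constant $c_\beta>0$, define

$$
S^\star=\{j:|\theta_j^\star|\ge c_\beta\}.
$$

Let $n^\star(p,d)$ be the least sample size at which some possibly randomized rule returns at most $d$ coordinates and contains $S^\star$ with probability at least $3/4$ under every law in $\mathcal P_p$.

Set

$$
\bar B=\min\Big\{B_\theta,\frac{\sqrt{C_\Sigma}}{2\lambda},\sqrt{\frac2\lambda}\Big\},\qquad \eta=\frac8{C_\Sigma+8\lambda},\qquad \rho=1-\eta\lambda=\frac{C_\Sigma}{C_\Sigma+8\lambda}.
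$$

Since $\|\nabla f(0)\|\le\sqrt{C_\Sigma}/2$ and $f(0)=\log2$, we have $\|\theta^\star\|\le\bar B$. The Hessian of $f$ has spectrum in $[\lambda,\lambda+C_\Sigma/4]$, so $\theta\mapsto\theta-\eta\nabla f(\theta)$ is a $\rho$-contraction. The population gradient iterates therefore satisfy

$$
\theta^{(0)}=0,\qquad\theta^{(t+1)}=\theta^{(t)}-\eta\nabla f(\theta^{(t)}),\qquad\|\theta^{(t)}-\theta^\star\|\le\rho^t\bar B. \tag{2}
$$

### 2.2 Sample-size guarantees

**Theorem 1 (Screening lower bound).** *There is an absolute constant $c_*\in(0,1)$ with the following property. Fix $h\ge1$, and suppose one of these conditions holds:*

*(a) $c_\beta\le(c_*\rho)^h\bar B$, and $K$ is sufficiently large in terms of $h,\lambda,B_\theta,C_\Sigma$;*

*(b) $K>0$ is arbitrary, and $c_\beta$ is sufficiently small in terms of $h,\lambda,B_\theta,C_\Sigma,K$.*

*For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $p$ and $n\le cp/\log^{(h)}p$, every rule $\hat S$ returning at most $d$ coordinates satisfies*

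$$
\inf_{P\in\mathcal P_p}\mathbb P\{S^\star\subseteq\hat S\}\le\frac dp+\varepsilon.
$$

The laws in the proof have $|S^\star|=1$, so $d/p$ is the success probability of a uniformly random list.

**Theorem 2 (Screening from a sublinear sample).** *Fix $h\ge1$ and $\varepsilon\in(0,1)$. There is $C$ such that Algorithm 1 uses at most $Cp/\log^{(h)}p$ observations and, uniformly over laws satisfying (A1)–(A2),*

$$
\mathbb P\{\|\hat\theta-\theta^{(h+1)}\|_\infty>\varepsilon\}\to0.
$$

*If $\Delta=c_\beta-\rho^{h+1}\bar B>0$ and $\varepsilon\le\Delta/3$, the $d_0=\lceil36\bar B^2/\Delta^2\rceil$ coordinates with largest $|\hat\theta_j|$ contain $S^\star$ with probability tending to one.*

**Corollary 3 (Matching orders).** *Fix $\lambda,B_\theta,C_\Sigma,K>0$.*

*(i) For each $h\ge1$ and every sufficiently small fixed accuracy, estimating $\theta^{(h+1)}$ in maximum norm with probability $3/4$ over $\mathcal P_p$ has sample complexity $\Theta(p/\log^{(h)}p)$.*

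*(ii) If $K$ is as in Theorem 1(a) and*

$$
\rho^{h+1}<c_\beta/\bar B\le(c_*\rho)^h, \tag{3}
$$

*then $n^\star(p,d)=\Theta(p/\log^{(h)}p)$ uniformly for $d_0\le d\le p/2$.*

*(iii) Uniformly consistent maximum-norm estimation of $\theta^\star$ over $\mathcal P_p$ is possible for some $n=o(p)$. It is impossible for $n=O(p/\log^{(h)}p)$, for every fixed $h$.*

The interval (3) is nonempty when $\rho<c_*^h$. Thus every iterated logarithm occurs as an exact screening order for sufficiently strong ridge. At an arbitrary fixed $\lambda$, with $K$ large enough and $c_\beta/\bar B$ small, the lower and upper bounds apply with

$$
h=\Big\lfloor\frac{\log(\bar B/c_\beta)}{\log(1/(c_*\rho))}\Big\rfloor\qquad\text{and}\qquad h=\Big\lfloor\frac{\log(\bar B/c_\beta)}{\log(1/\rho)}\Big\rfloor,
$$

respectively. We do not determine the exact screening order outside (3).

### 2.3 Comparison with marginal and conditional screening

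The vector $\theta^{(1)}=\eta\,\mathbb E[(y-1/2)x]$ consists of marginal scores. Under (A3), its sample version attains any fixed maximum-norm accuracy from $O(\log p)$ observations. Corollary 3(i) gives the cost of each later step.

The hard laws come close to satisfying the assumptions of the conditional screening theorem. Their target has one large coefficient, and all remaining coefficients are $O(p^{-1/2})$. The weighted cross-Hessians of the remaining coordinates are also $O(p^{-1/2})$, by Lemma 5. Hence the competition set in (D3) of Anonymous (2026), computed relative to our $S^\star$, is empty at a threshold of that order. Exact sparsity in that theorem therefore cannot be relaxed to coefficients of size $O(p^{-1/2})$ outside $S^\star$, even if the greedy rule is replaced by an arbitrary procedure.

## 3 A CHAIN OF HIDDEN DIRECTIONS

### 3.1 Moment-matched gates

The basic component is a variable that appears symmetric to low-degree polynomials but not to the sigmoid.

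**Lemma 4 (A gate).** *There are absolute constants $c_0\in(0,1/2]$ and $C_0\ge1$ such that, for every even $m\ge2$, some random variable $\tau$ satisfies*

$$
|\tau|\le m,\qquad\mathbb E\tau^4\le C_0^4,\qquad\mathbb E\tau^s=0\ \text{ for odd }s\le m,\qquad\mathbb E\bar\sigma(a\tau)\ge c_0\ \text{ for }a\ge1.
$$

*For each $\underline a>0$, $\mathbb E\bar\sigma(a\tau)$ also has a positive lower bound that is uniform in $m$ and $a\ge\underline a$.*

### 3.2 The design

Split the coordinates into $h$ hidden blocks of size $D=\lfloor\varepsilon p/(2h)\rfloor$ and a candidate block of size $p_0=p-hD$. Let $u_\ell$ have entries $\pm D^{-1/2}$ on hidden block $\ell$ and zeros elsewhere. Choose a candidate $J$ and put $u_{h+1}=e_J$. Let $\tau_\ell$ be the gate whose order $m_\ell$ is the least even integer at least $3\log^{(h+1-\ell)}p$.

Put $\kappa=\min\{\lambda,C_\Sigma\}/(16C_0^2)$. Choose positive constants, independent of $p$, with

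$$
\begin{gathered}
\vartheta_1\le\bar B/16,\qquad w_0=1/2,\qquad a_0=16\lambda\vartheta_1,\\
a_\ell\le1/\vartheta_\ell,\qquad w_\ell\le\kappa\vartheta_\ell^2,\qquad\vartheta_{\ell+1}=\frac{c_0w_\ell a_\ell}{4\lambda}\qquad(1\le\ell\le h).
\end{gathered} \tag{4}
$$

Then $\vartheta_{\ell+1}\le\vartheta_\ell/2$ and $\sum_{\ell\ge1}w_\ell\le2\lambda\vartheta_1^2<1/2$.

To generate an observation, draw a uniform sign $b$ and choose type $\ell$ with probability $w_\ell$.

- In type $0$, set $x^0=ba_0u_1$ and $y=(1+b)/2$.
- In type $1\le\ell\le h$, set $x^0=b(-\tau_\ell u_\ell/\vartheta_\ell+a_\ell u_{\ell+1})$ and let $y$ be a fair coin. In type $h$, also fill the candidates other than $J$ with independent uniform values $\pm a_h$.
- With the remaining probability, set $x^0=0$ and let $y$ be a fair coin.

Finally, put $x=x^0+\nu g$, where $g$ is standard Gaussian on the hidden blocks and zero on the candidates. All these draws are independent.

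**Lemma 5 (Population properties).** *For a sufficiently small constant $\nu>0$ and all large $p$, these laws satisfy (A1)–(A3) whenever*

$$
K\ge C\Big\{\nu+\max_{0\le\ell\le h}a_\ell+\Big(\sum_{\ell=1}^hw_\ell\vartheta_\ell^{-4}\Big)^{1/4}\Big\}, \tag{5}
$$

*where $C$ is absolute. Moreover:*

*(i) $\theta_J^\star\ge\vartheta_{h+1}$, and $|\theta_j^\star|\le\bar B/\sqrt D$ for $j\ne J$.*

*(ii) $\theta_J^{(h+1)}\ge c'$ for a constant $c'>0$, and the other candidate entries of $\theta^{(h+1)}$ vanish.*

*(iii) If $j\ne J$ and $|\theta_j|\le|\theta_j^\star|$, the off-diagonal part of row $j$ of $\nabla^2f(\theta)$ has norm $O(p^{-1/2})$.*

### 3.3 Information decay

Draw the hidden signs uniformly. Two posterior draws of $u_1$ then have inner product at most of order $n/p$. If the corresponding inner product for $u_\ell$ is at most $\gamma$, a gate of order $c/\gamma$ reveals only $e^{-c/\gamma}$ information per observation about its sign $b$. Those signs carry all the information that passes to layer $\ell+1$. Its inner product is therefore exponentially small in $1/\gamma$.

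After $h$ layers, coordinate $J$ is indistinguishable from the other candidates. Its population coefficient, however, has lost only a constant factor per layer. Appendix A gives the proof.

## 4 BATCHED COMPLEX GRADIENT COMPUTATION

When $n\ll p$, an empirical gradient is accurate in each coordinate but has large Euclidean error. This error biases the next nonlinear gradient evaluation. We remove the bias by giving the error an imaginary part with nearly the same covariance. For independent centered Gaussians $U,V$ with variances $\alpha,\alpha'$,

$$
\mathbb Ee^{\mathrm i\omega(U+\mathrm iV)}=e^{\omega^2(\alpha'-\alpha)/2}. \tag{6}
$$

Equal variances thus leave a trigonometric polynomial unbiased, whatever their common value.

Choose a large constant $R$ and a finite sum $\tilde\sigma(z)=1/2+\sum_kc_k\sin(\omega_kz)$ that maps $\mathbb R$ into $[0,1]$ and is within $1/R$ of $\sigma$ on $[-R,R]$. Let $\Omega\ge1$ bound its frequencies. Fix a smooth even cutoff $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Set $A_0=1$, $\phi_0\equiv1/2$, and, for $t\ge1$,

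$$
\begin{gathered}
N=\lceil C_1p/\log^{(h)}p\rceil,\qquad s_1=\eta^2RC_\Sigma\,p/N,\qquad A_t=e^{9\Omega^2s_t},\qquad s_{t+1}=A_t^3,\\
\phi_t(u+\mathrm iv)=\tilde\sigma(u+\mathrm iv)\,\chi\big(v/(4\Omega s_t)\big).
\end{gathered} \tag{7}
$$

Appendix B.1 specifies $R$ and $C_1$.

**Algorithm 1** Gradient descent with four-phase residual rounding

**Require:** $h+1$ disjoint batches of size $N$ and the parameters in (7).

1. Replace each $x_i$ with $\|x_i\|^2>Rp$ by zero. Set $z_0=0\in\mathbb C^p$.
2. **For** $t=0,\dots,h$:
   - For each observation in batch $t$, compute $r_i=\phi_t(x_i^\top z_t)-y_i$.
   - Independently draw $\tilde r_i=A_t\iota$, where $\iota\in\{1,\mathrm i,-1,-\mathrm i\}$ has probability $1/4+\operatorname{Re}(\bar\iota r_i)/(2A_t)$.
   - Set $z_{t+1}=\rho z_t-(\eta/N)\sum_i\tilde r_ix_i$.
3. **Return** $\hat\theta=\operatorname{Re}z_{h+1}$.

The rounded residual has mean $r_i$. As a vector in $\mathbb R^2$, its second-moment matrix is $A_t^2I_2/2$, regardless of $r_i$. This supplies the equal variances in (6). The noise bound $s_t$ is exponentiated at each step, which accounts for the iterated logarithm. Each batch needs two matrix–vector products, so the total work is $O(np)$.

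## 5 CONCLUSION

Exact sparsity is essential to the logarithmic sample size of conditional ridge-logistic screening. Without it, large coefficients can still be found from $o(p)$ observations under directional moment bounds, but each further gradient step reduces the saving to its logarithm. The exact screening order outside (3) remains open.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A–C prove all stated results.

## A DETAILED LOWER-BOUND PROOFS

We repeatedly use a consequence of the variance bound. For any scalar random variable $e$, Cauchy–Schwarz gives

$$
\|\mathbb E[ex]\|\le\sqrt{C_\Sigma}\,\|e\|_{L^2}. \tag{8}
$$

### A.1 Construction of the gate

*Proof of Lemma 4.* Let $T_m$ be the Chebyshev polynomial and put $F(z)=(-1)^{m/2}T_m(z/m)$. On $[-m,m]$, $F(z)=\cos(m\arcsin(z/m))$. Its zeros are $\pm z_k$, where

$$
z_k=m\sin\frac{(2k-1)\pi}{2m}\ge\max\{2k-1,\sqrt2\},\qquad1\le k\le m/2.
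$$

The same formula gives $|F'(z_k)|\ge1$ and $1/2\le F\le1$ on $[-1,1]$. For real $t$, $F(\mathrm it)=\cosh(m\operatorname{arsinh}(t/m))\in[1,\cosh t]$.

Define

$$
G(z)=F(z)(1-z^2)(1-4z^2)(1-9z^2),\qquad\mu=-\sum_{G(\xi)=0}\frac{\delta_\xi}{G'(\xi)}.
$$

The polynomial $G$ is even and has simple zeros in $[-m,m]$, so $\mu$ is an odd signed measure. We have $|G'(z_k)|\ge z_k^6$. At the six additional zeros, $|G'|$ lies between positive absolute constants. Hence the total variation $\|\mu\|$ lies between positive absolute constants, and $\int\xi^4\,d|\mu|\le C$.

Give $\tau$ the law $2\mu^+/\|\mu\|$. Its range and fourth moment are as claimed, and $\mathbb Eg(\tau)=\int g\,d\mu/\|\mu\|$ for odd $g$. Partial fractions give

$$
\frac1{G(z)}=\int\frac{d\mu(\xi)}{\xi-z}.
$$

Expansion at infinity shows that all moments of $\mu$ through order $m+4$ vanish. Taking real parts at $z=\mathrm it$ gives $\int\xi/(\xi^2+t^2)\,d\mu=1/G(\mathrm it)$. The classical expansion $\bar\sigma(z)=\sum_{k\ge1\text{ odd}}2z/(z^2+k^2\pi^2)$ now yields

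$$
\mathbb E\bar\sigma(a\tau)=\frac2{a\|\mu\|}\sum_{k\ge1\text{ odd}}\frac1{G(\mathrm ik\pi/a)}.
$$

Every term is positive. For $a\ge1$, at least $a/3$ terms have $k\le a$, and each of these exceeds an absolute constant. For $\underline a\le a\le1$, the first term gives a positive bound independent of $m$. □

### A.2 The population chain

*Proof of Lemma 5.* **Step 1 (class membership).** By (4), $w_0a_0^2\le\lambda^2\bar B^2/2\le\min\{\lambda,C_\Sigma/8\}$, and $w_\ell a_\ell^2\le\kappa$ for $\ell\ge1$. Since $\nabla f(0)=-a_0u_1/4$, we have $\|\theta^\star\|\le a_0/(4\lambda)\le\bar B$.

For a unit vector $v$, write $v^\top x^0=X_1+X_2$, where $X_1$ is the term containing $\tau_\ell$. Given type $\ell$, $X_2$ is $a_\ell$ times a Rademacher sum whose coefficient norm is at most the norm of $v$ on block $\ell+1$. Here the candidate block counts as block $h+1$. The two terms are uncorrelated because $\mathbb E\tau_\ell=0$. Thus, for small $\nu$,

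$$
\mathbb E(v^\top x)^2\le\kappa C_0^2+\max_\ell w_\ell a_\ell^2+\nu^2\le C_\Sigma.
$$

Also, $\|X_2+\nu v^\top g\|_{\psi_2}\le C(\nu+\max_\ell a_\ell)$ and $\mathbb EX_1^4\le C_0^4\sum_{\ell\ge1}w_\ell\vartheta_\ell^{-4}$. If $v$ is as in (A3), then $|v^\top u_\ell|=O(\log^{-3/2}p)$ for $\ell\le h$. Since $|\tau_\ell|=O(\log p)$, this gives $\|X_1\|_{L^\infty}=o(1)$. Condition (5) therefore implies (A2) and (A3).

Reflections within hidden block $\ell$ that fix $u_\ell$ preserve the law, as do sign changes of candidates other than $J$. Hence $\theta^\star$ and all iterates (2) lie in the span of $u_1,\dots,u_{h+1}$. This proves the claims in (i) and (ii) about coordinates other than $J$.

**Step 2 (the noiseless target).** Take $\nu=0$, and let $t_\ell$ be the coefficient of the minimizer along $u_\ell$. For $0\le\ell\le h$, stationarity reads $\lambda t_{\ell+1}=F_\ell-G_{\ell+1}$, where

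$$
F_0=\frac{a_0}4-w_0a_0\bar\sigma(a_0t_1),\qquad F_\ell=w_\ell a_\ell\,\mathbb E\bar\sigma\Big(\frac{\tau_\ell t_\ell}{\vartheta_\ell}-a_\ell t_{\ell+1}\Big),
$$

$$
G_\ell=\frac{w_\ell}{\vartheta_\ell}\,\mathbb E\Big[\tau_\ell\,\bar\sigma\Big(\frac{\tau_\ell t_\ell}{\vartheta_\ell}-a_\ell t_{\ell+1}\Big)\Big],\qquad G_{h+1}=0.
$$

By (4), $|G_\ell|\le\kappa C_0\vartheta_\ell/2\le\lambda\vartheta_\ell$.

We show by induction that $t_\ell\ge2\vartheta_\ell$. Suppose $t_{\ell+1}<2\vartheta_{\ell+1}$ and, if $\ell\ge1$, that $t_\ell\ge2\vartheta_\ell$. The function $\bar\sigma$ is increasing and $1/4$-Lipschitz. Lemma 4, or the definition of $a_0$ when $\ell=0$, gives

$$
F_\ell\ge4\lambda\vartheta_{\ell+1}-\tfrac12w_\ell a_\ell^2\vartheta_{\ell+1}\ge3\lambda\vartheta_{\ell+1}.
$$

Stationarity then implies $t_{\ell+1}\ge2\vartheta_{\ell+1}$, a contradiction.

**Step 3 (the noiseless iterates).** Since $\bar\sigma(0)=0$, the iterate $\theta^{(\ell)}$ lies in the span of $u_1,\dots,u_\ell$. Its coefficient $t'_\ell$ along $u_\ell$ satisfies

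$$
t'_1=\eta a_0/4,\qquad t'_{\ell+1}=\eta w_\ell a_\ell\,\mathbb E\bar\sigma(\tau_\ell t'_\ell/\vartheta_\ell).
$$

The last assertion of Lemma 4 bounds $t'_{h+1}$ below by a positive constant.

**Step 4 (adding noise).** By (8), adding $\nu g$ changes $\nabla f(\theta)$ by at most $\nu(1+\sqrt{C_\Sigma}\|\theta\|/4)$. Strong convexity and contraction show that the minimizer and the first $h+1$ iterates change by $O(\nu)$, uniformly in $p$. A small constant $\nu$ gives (i) and (ii).

**Step 5 (cross-Hessians).** The vector in (iii) is $\mathbb E[\sigma'(x^\top\theta)x_jx_{-j}]$. For a candidate $j\ne J$, we have $\theta_j=0$, and this vector vanishes by sign symmetry. For a hidden coordinate, $\|x_j^0\|_{L^2}=O(p^{-1/2})$, so (8) controls the contribution of $x_j^0$. Gaussian integration by parts writes the contribution of $\nu g_j$ as $\nu^2\theta_j\mathbb E[\sigma''(x^\top\theta)x_{-j}]$. Its norm is $O(p^{-1/2})$ by (i) and (8). □

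### A.3 Information through one layer

Draw $u_1,\dots,u_h,J$ independently and uniformly. It suffices to treat $n=\lfloor cp/\log^{(h)}p\rfloor$, since extra observations can be ignored.

Give the procedure $n$ observations of each type, with their types revealed. The original sample can be simulated from this larger experiment. After division by $\nu$, the informative hidden blocks are the $n\times D$ matrices

$$
Y_\ell=\alpha_\ell\,b^{\ell-1}u_\ell^\top+E_\ell,\qquad Z_\ell=\beta_\ell\,(b^\ell\odot\tau^\ell)u_\ell^\top+E'_\ell,\qquad1\le\ell\le h. \tag{9}
$$

Here $\alpha_\ell=a_{\ell-1}/\nu$ and $\beta_\ell=-1/(\nu\vartheta_\ell)$ are constants. The vectors $b^\ell$ and $\tau^\ell$ collect the signs and gates of type $\ell$, and $E_\ell,E'_\ell$ are independent standard Gaussian matrices.

The labels reveal $b^0$. Put $W_0=b^0$ and $W_\ell=(W_{\ell-1},Y_\ell,Z_\ell)$. The only other informative data form an $n\times p_0$ sign matrix. Its column $J$ is $b^h$, and its other columns are independent and uniform.

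Equation (9) defines a Markov kernel from $(b^{\ell-1},W_{\ell-1})$ to $(b^\ell,W_\ell)$, using fresh $u_\ell,b^\ell,\tau^\ell$ and noise. Call a pair $(b,W)$ *$k$-flat* if every sign vector has conditional probability at most $e^k2^{-n}$ given $W$. Set

$$
\gamma_\ell=e^{-3}/(\beta_\ell^2m_\ell),\qquad k_\ell=D\gamma_\ell^2/32.
$$

Choose $c$ so that $n\le D\gamma_1/(16\alpha_1^2)$ for large $p$. This is possible because $m_1=O(\log^{(h)}p)$.

**Lemma 6.** *Apply the layer-$\ell$ kernel to an input pair that is arbitrary if $\ell=1$ and $k_\ell$-flat if $\ell\ge2$. For large $p$, the output satisfies $I(b^\ell;W_\ell)\le2ne^{-m_\ell}$.*

*Proof.* We drop the layer index from $u,\tau,\alpha,\beta,m,\gamma,k$. Fix $i\le n$. Let $\mathcal F$ consist of $W_{\ell-1}$, $Y_\ell$, all rows of $Z_\ell$ except row $i$, and all signs $b_j^\ell$ with $j\ne i$. Let $\xi=(u,b^{\ell-1},(\tau_j)_{j\ne i})$. Draw $\xi,\tilde\xi$ independently from the posterior given $\mathcal F$, and put $q=u^\top\tilde u$.

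**Step 1 (a second-moment bound).** Call $\xi$ regular if $\sum_{j\ne i}\tau_j^4\le2C_0^4n$. Each posterior draw has the prior as its marginal law. By Hoeffding's inequality, it is irregular with probability at most $e^{-n/m^8}$. Let $\mathcal B$ be the event that both draws are regular and $|q|>\gamma$.

Condition on $W_{\ell-1}$ and the revealed signs. Let $Q$ be the pure-noise law of the remaining data in $\mathcal F$. Write $L_\xi$ for the likelihood ratio given $\xi$, and $L$ for its prior average. If $\pi\in[0,1]$ is the posterior probability of $\mathcal B$, then

$$
\mathbb P(\mathcal B)^2=(\mathbb E_Q[L\pi])^2\le\mathbb E_Q[L^2\pi]
=\mathbb E_{\rm prior}\Big[\mathbf 1_{\mathcal B}\exp\Big(q\alpha^2\langle b^{\ell-1},\tilde b^{\ell-1}\rangle+q\beta^2\sum_{j\ne i}\tau_j\tilde\tau_j\Big)\Big]. \tag{10}
$$

Under the prior, the directions, incoming signs, and gates are independent.

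**Step 2 (small posterior overlap).** Fix $q$ with $|q|>\gamma$. Following Bercu & Touati (2008), use $e^{z-z^2/2}\le1+z+z^2/2$, which holds for all real $z$. For $z_j=q\beta^2\tau_j\tilde\tau_j$, which has mean zero, it gives

$$
\mathbb Ee^{z_j-z_j^2/2}\le e^{q^2\beta^4C_0^4/2}.
$$

For regular pairs, Cauchy–Schwarz gives $\sum_jz_j^2/2\le q^2\beta^4C_0^4n$. The gates therefore contribute at most $\exp(2\beta^4C_0^4nq^2)$ to (10).

When $\ell=1$, the incoming signs contribute at most $e^{\alpha^2n|q|}\le e^{Dq^2/16}$. When $\ell\ge2$, flatness bounds their contribution by

$$
e^{2k}\cosh(\alpha^2q)^n\le\exp(Dq^2/16+\alpha^4nq^2/2).
$$

Since $n/D\to0$, the product of the two contributions is at most $e^{Dq^2/8}$ in either case. Under the prior, $q$ is an average of $D$ uniform signs, so $\mathbb Ee^{Dq^2/4}\le\sqrt2$. Thus (10) is at most $\sqrt2e^{-D\gamma^2/8}$. As $m=O(\log p)$ and $n\ge p/\log^2p$ for large $p$,

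$$
\mathbb P\{|q|>\gamma\}\le2e^{-n/m^8}+2e^{-D\gamma^2/16}\le e^{-\sqrt p}. \tag{11}
$$

**Step 3 (one outgoing sign).** The sign, gate, and noise of row $i$ are independent of $(u,\mathcal F)$. Given $\mathcal F$ and $b_i^\ell=\pm1$, let $L_\pm$ be the density of that row relative to $N(0,I_D)$. Gaussian integration gives

$$
\tfrac14\|L_+-L_-\|_{L^2}^2=\mathbb E\Big[\sum_{s\text{ odd}}\frac{(\beta^2q)^s(\mathbb E\tau^s)^2}{s!}\,\Big|\,\mathcal F\Big].
$$

The terms with $s\le m$ vanish. For $|q|\le\gamma$, the sum has absolute value at most

$$
\sum_{s>m}(e\beta^2m^2\gamma/s)^s\le\sum_{s>m}e^{-2s}\le e^{-2m}.
$$

For every $q$, it is at most $e^{\beta^2m^2}=e^{O(\log^2p)}$. By (11), its unconditional expectation is at most $2e^{-2m}$.

The information in a uniform binary experiment is at most the total variation distance between its two laws. Hence

$$
I(b_i^\ell;W_\ell,b_{-i}^\ell)\le\tfrac12\mathbb E\|L_+-L_-\|_{L^2}\le2e^{-m}.
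$$

The signs are independent, so the chain rule gives $I(b^\ell;W_\ell)\le\sum_iI(b_i^\ell;W_\ell,b_{-i}^\ell)$. □

### A.4 Information through the chain

**Lemma 7.** *If $b$ is uniform on $\{\pm1\}^n$ and $k>1$, then $(b,W)$ is within total variation distance $(I(b;W)+1)/(k-1)$ of a $k$-flat pair.*

*Proof.* Let $X=\log(2^n\mathbb P(b\mid W))$. Since $\mathbb P\{X<-s\}\le e^{-s}$, we have $\mathbb EX^+\le I(b;W)+1$. On the event $X>k-1$, replace $b$ by a fresh uniform vector. Markov's inequality bounds the probability of replacement. Each resulting conditional mass is at most $(e^{k-1}+1)2^{-n}\le e^k2^{-n}$. □

*Proof of Theorem 1.* For $\ell<h$, the choice of gate orders gives

$$
2ne^{-m_\ell}=O(p/m_{\ell+1}^3),\qquad k_{\ell+1}=\Theta(p/m_{\ell+1}^2).
$$

Apply Lemma 6 to the first layer. By Lemma 7, its output can be replaced by a $k_2$-flat pair at total variation cost $o(1)$. Apply the next kernel to this pair, and continue. Markov kernels do not increase total variation, so the accumulated cost is $o(1)$.

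At the last layer, Lemma 6 gives information at most $2np^{-3}$. By Pinsker's inequality, the original pair $(b^h,W_h)$ is within $o(1)$ of a pair whose first entry is uniform and independent of its second. Under that product law, $J$ is independent of all observed data. Therefore

$$
\mathbb P\{J\in\hat S\}\le\min\{1,d/p_0\}+o(1)\le d/p+\varepsilon/2+o(1). \tag{12}
$$

Some realization of $(u_1,\dots,u_h,J)$ has success probability no larger than this average. By Lemma 5, $J\in S^\star$ whenever $c_\beta\le\vartheta_{h+1}$.

For (a), take equality throughout (4). Since $\kappa/\lambda\ge\rho/(16C_0^2)$,

$$
\vartheta_{h+1}=\frac{\bar B}{16}\Big(\frac{c_0\kappa}{4\lambda}\Big)^h\ge(c_*\rho)^h\bar B,\qquad c_*=\frac{c_0}{1024C_0^2}.
$$

Condition (5) holds for sufficiently large $K$. For (b), choose $\vartheta_1$, then each pair $(a_\ell,w_\ell)$ in order, and finally $\nu$ small enough to satisfy (5) for the given $K$. The resulting $\vartheta_{h+1}$ is a positive constant. □

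## B DETAILED UPPER-BOUND PROOFS

All bounds in this appendix hold for large $p$, uniformly over laws satisfying (A1)–(A2). We identify $\mathbb C^p$ with $\mathbb R^{2p}$ and take real derivatives.

### B.1 Parameters and truncation

To construct $\tilde\sigma$, extend $\bar\sigma|_{[-R,R]}$ to an odd continuous $4R$-periodic function bounded by $1/2$. Take a sufficiently high Fejér mean and add $1/2$.

Suppose $\theta$ is real and $\|\theta\|\le2\bar B+1$. By (8) and Markov's inequality, replacing $\sigma$ by $\tilde\sigma$ and truncating $x$ changes $\nabla f(\theta)$ by at most

$$
\delta_R=\sqrt{C_\Sigma}\,\big\{R^{-2}+C_\Sigma/R+C_\Sigma(2\bar B+1)^2/R^2\big\}^{1/2}.
$$

Choose $R$ with $(h+1)\eta\delta_R\le\varepsilon/4$. Below, $x$ denotes the truncated covariate and $\Sigma=\mathbb Exx^\top$, while $f$ and $\theta^{(t)}$ keep their original meanings. Truncation preserves (A2) and ensures $\|x\|^2\le Rp$.

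Choose $C_1$ so large that

$$
A:=A_h\le p^{1/(8h+24)}. \tag{13}
$$

For $h=1$, this follows directly from (7). For $h\ge2$, a large $C_1$ gives $s_2\le(\log^{(h-1)}p)^{1/2}$. Induction then gives $s_t=o(\log^{(h+1-t)}p)$ for $2\le t\le h$, so $A=p^{o(1)}$.

We have $s_1\to\infty$, $p/N\le A$, and $s_t\le A_t\le A$ for $1\le t\le h$. For these $t$, the function $\phi_t$ and its first three derivatives are bounded by $Ce^{8\Omega^2s_t}=o(A_t)$. In particular, $2|r_i|\le A_t$. This inequality also holds at $t=0$, so all rounding probabilities are valid.

Write

$$
T_t(z)=\rho z-\eta\,\mathbb E[x\{\phi_t(x^\top z)-y\}],\qquad z_{t+1}=T_t(z_t)+\zeta_t.
$$

Hölder's inequality and the fourth-moment bound give

$$
\|D^kT_t\|\le CA,\qquad k=1,2,3. \tag{14}
$$

Given the past, $\zeta_t$ is a sum of $N$ independent centered terms. Each has norm at most $CA\sqrt p/N$ and covariance

$$
\frac{\eta^2}{N^2}\Big(\frac{A_t^2}2I_2\otimes\Sigma-v_tv_t^\top\Big),\qquad\|v_t\|^2\le C_\Sigma A^2, \tag{15}
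$$

where $v_t$ is the conditional mean of $\tilde r_ix_i$.

### B.2 A Gaussian recursion

Let $g_0,\dots,g_h$ be independent, with independent real and imaginary parts distributed as $N(0,\eta^2A_t^2\Sigma/(2N))$. Starting from $\bar\theta_0=\gamma_0=0$, define

$$
\bar\theta_{t+1}=\mathbb ET_t(\bar\theta_t+\gamma_t),\qquad H_t=\mathbb E\,DT_t(\bar\theta_t+\gamma_t),\qquad\gamma_{t+1}=H_t\gamma_t+g_t.
$$

The vectors $\bar\theta_t$ and maps $H_t$ are deterministic.

**Lemma 8.** *For $1\le t\le h+1$, $\bar\theta_t$ is real, $\|H_{t-1}\|\le C$, and $\|\bar\theta_t-\theta^{(t)}\|\le t\eta\delta_R+o(1)$. The real and imaginary parts of $\gamma_t$ are independent centered Gaussians, with covariances $\Gamma_t,\Gamma'_t$ satisfying*

$$
Rp\max\{\|\Gamma_t\|,\|\Gamma'_t\|\}\le s_t,\qquad p\|\Gamma_t-\Gamma'_t\|=o(1).
$$

*Proof.* At $t=1$, we have $H_0=\rho I$ and $\Gamma_1=\Gamma'_1=\eta^2\Sigma/(2N)$. Only truncation affects $\bar\theta_1$, so the claims hold.

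Assume them at some $t\le h$, and fix $x$. Then $x^\top\gamma_t=U+\mathrm iV$, where $U,V$ are independent centered Gaussians. Their variances are at most $s_t$ and differ by $o(1)$, uniformly in $x$. By (6),

$$
\mathbb E\tilde\sigma(x^\top\bar\theta_t+U+\mathrm iV)=\tilde\sigma(x^\top\bar\theta_t)+o(1),
$$

and $k(x)=\mathbb E\tilde\sigma'(x^\top\bar\theta_t+U+\mathrm iV)$ is real and bounded. Inserting the cutoff changes the expected value and expected first derivatives by at most

$$
C\,\mathbb E\big[e^{\Omega|V|}\mathbf 1\{|V|>4\Omega s_t\}\big]\le Ce^{-4\Omega^2s_t}\,\mathbb Ee^{2\Omega|V|}\le Ce^{-2s_t}.
$$

The real part of $\phi_t(u+\mathrm iv)$ is even in $v$, and its imaginary part is odd. Hence its expectation is real and its expected $2\times2$ Jacobian is diagonal. By the Cauchy–Riemann equations for $\tilde\sigma$, both diagonal entries equal $k(x)+O(e^{-2s_t})$.

It follows that $H_t=\operatorname{diag}(H,H')$, with symmetric blocks of bounded norm and $\|H-H'\|\le Ce^{-2s_t}$. The two parts of $\gamma_{t+1}$ remain independent, and

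$$
\Gamma_{t+1}=H\Gamma_tH+\eta^2A_t^2\Sigma/(2N),
$$

with the same formula for the primed quantities. Therefore

$$
Rp\|\Gamma_{t+1}\|\le Cs_t+A_t^2s_1\le s_{t+1},
$$

the same bound holds for $\Gamma'_{t+1}$, and

$$
p\|\Gamma_{t+1}-\Gamma'_{t+1}\|\le Cp\|\Gamma_t-\Gamma'_t\|+Cs_te^{-2s_t}=o(1).
$$

Finally, $\|\bar\theta_t\|\le2\bar B+1$ by the induction hypothesis and (2). By (8), $\bar\theta_{t+1}$ is within $\eta\delta_R+o(1)$ of $\bar\theta_t-\eta\nabla f(\bar\theta_t)$. Contraction completes the induction. □

### B.3 Linearization of the sampling error

Define $\xi_0=0$ and $\xi_{t+1}=H_t\xi_t+\zeta_t$. Thus $\xi_t$ and $\gamma_t$ are the same bounded linear function of $(\zeta_s)_{s<t}$ and $(g_s)_{s<t}$, respectively. Put

$$
\mathcal R_t(v)=T_t(\bar\theta_t+v)-\bar\theta_{t+1}-H_tv.
$$

**Lemma 9.** *For $1\le t\le h$, $\mathbb E\|\mathcal R_t(\xi_t)\|\le CA^4p^{-1/4}$.*

*Proof.* **Step 1 (Gaussian error).** Write $\mathcal R_t(\gamma_t)=F(Z)$ for a standard Gaussian vector $Z$. By construction, $\mathbb EF=0$ and $\mathbb E\,DF=0$. Apply the Gaussian Poincaré inequality, $\operatorname{Var}\varphi(Z)\le\mathbb E\|\nabla\varphi(Z)\|^2$, to the entries of $F$ and then to those of $DF$. This gives $\mathbb E\|F\|^2\le\mathbb E\|D^2F\|_{\rm HS}^2$, where the last norm is the Hilbert–Schmidt norm.

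The tensor $D^2F$ has eight blocks of the form

$$
\mathbb E_x\big[e(x)\,x\otimes M_1^{1/2}x\otimes M_2^{1/2}x\big],\qquad|e|\le CA,\quad M_1,M_2\in\{\Gamma_t,\Gamma'_t\}.
$$

With an independent copy $x'$, the squared norm of such a block is

$$
\mathbb E\big[e(x)e(x')(x^\top x')(x^\top M_1x')(x^\top M_2x')\big].
$$

Condition on $x'$ and apply Hölder's inequality. The result is at most $CA^2K^3(Rp)^{3/2}\|M_1\|\|M_2\|$. Lemma 8 then gives

$$
\mathbb E\|\mathcal R_t(\gamma_t)\|^2\le CA^4p^{-1/2}. \tag{16}
$$

**Step 2 (replacement).** Regard $\Psi=\sqrt{1+\|\mathcal R_t(\xi_t)\|^2}-1$ as a function of $(\zeta_0,\dots,\zeta_{t-1})$. By (14), its second and third derivatives have operator norm at most $CA^3$.

Split each $g_s$ into $N$ independent identically distributed Gaussian summands. Consider hybrids that use the true summands up to a given position and Gaussian summands afterwards. To compare consecutive hybrids, condition on the past and on the later Gaussians, and expand $\Psi$ to second order.

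The linear terms have mean zero. By (15), the expected quadratic terms differ by at most $CA^3\cdot A^2/N^2$. Both expected remainders are at most $CA^3(A\sqrt p/N)^3$. Sum over the $tN$ positions and use $N\ge p/A$. Together with (16), this gives

$$
\mathbb E\Psi\le CA^8p^{-1/2}.
$$

Since $\|\mathcal R_t(\xi_t)\|\le\Psi+\sqrt{2\Psi}$, the claim follows from (13). □

### B.4 Coordinate error and support containment

*Proof of Theorem 2.* Let $e_t=z_t-\bar\theta_t-\xi_t$. Then $e_1=0$ and

$$
e_{t+1}=T_t(z_t)-T_t(\bar\theta_t+\xi_t)+\mathcal R_t(\xi_t).
$$

Equations (13)–(14) and Lemma 9 give $\mathbb E\|e_{h+1}\|\le CA^{h+3}p^{-1/4}\le Cp^{-1/8}$.

Each real coordinate of $\xi_{h+1}$ is a sum of $(h+1)N$ martingale differences. By (A2) and the bound on $H_t$, their fourth moments are at most $CA^4/N^4$. Burkholder's inequality, $\mathbb E(\sum_i d_i)^4\le C\,\mathbb E(\sum_i d_i^2)^2$, bounds the fourth moment of the coordinate by $CA^4/N^2$. Summing over coordinates gives $\mathbb E\|\xi_{h+1}\|_\infty^4\le CA^6/p\to0$.

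Thus $\|\hat\theta-\bar\theta_{h+1}\|_\infty\to0$ in probability. Lemma 8 gives $\|\bar\theta_{h+1}-\theta^{(h+1)}\|\le\varepsilon/2$, proving the first assertion.

Suppose the maximum-norm error is at most $\Delta/3$. By (2), each $j\in S^\star$ has $|\hat\theta_j|\ge2\Delta/3$. Every coordinate meeting this threshold has $|\theta_j^{(h+1)}|\ge\Delta/3$. Since $\|\theta^{(h+1)}\|\le2\bar B$, there are at most $d_0$ such coordinates. □

## C MATCHING ORDERS AND CONSISTENCY

*Proof of Corollary 3.* For (i), Theorem 2 supplies the upper bound. For the lower bound, use the laws constructed for Theorem 1(b), with $\varepsilon=1/8$. By Lemma 5(ii), an estimate of $\theta^{(h+1)}$ with maximum-norm error below $c'/2$ identifies $J$ as its largest candidate entry. Equation (12) with $d=1$ rules this out for $n\le cp/\log^{(h)}p$.

For (ii), Theorem 1(a) with $\varepsilon=1/8$ bounds the success probability by $5/8$ when $d\le p/2$. Theorem 2 gives the matching upper bound.

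For (iii), apply Theorem 2 with accuracy $1/h$, for each $h\ge2$. Choose increasing $p_h$ such that, for $p\ge p_h$, the algorithm uses at most $p/h$ observations and fails with probability at most $1/h$. Use depth $h$ when $p_h\le p<p_{h+1}$. The sample size is $o(p)$, and on success the error is at most $\rho^{h+1}\bar B+1/h\to0$.

Conversely, $O(p/\log^{(h)}p)$ is $o(p/\log^{(h+1)}p)$. On the laws of Theorem 1(b) with $h+1$ layers, Lemma 5(i) shows that a consistent estimator would identify $J$. This contradicts (12). □
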